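# Sign-Flipping Invariant Layers with Subpolynomial Distortion for Neural Functional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monomial-NFNs process sin and tanh networks by removing the sign-flipping symmetries of the hidden neurons and then pooling over their permutations. The first step applies an even function to every weight, so it merges weights that are far from equivalent. We ask how faithful this step can be made. For every fully connected or convolutional weight space with fewer than $n$ hidden neurons or channels, we prove that some sign-invariant, permutation-equivariant layer preserves all Euclidean distances between sign-flip orbits up to a factor $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. The best published bound known to us is $2^{n/2}$, and other sign groups of order at most $2^n$ require distortion $\Omega(\sqrt n)$. Conversely, if two consecutive hidden layers have width at least $k$, every sign-invariant layer has distortion at least $\sqrt{(\log k)/6}$. Our layer comes from a minimax argument, and we do not claim that it is efficiently computable or low-dimensional. Its main ingredient is a cycle packing that certifies the frustration of every signing of a weighted graph and is a Lipschitz function of the weights in Hellinger distance.

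## 1 Introduction

Neural functional networks (NFNs) take the weights of another network as input and are designed to respect the symmetries of those weights [15, 20]. When the activation is sin or tanh, negating all parameters attached to a hidden neuron leaves the network's function unchanged. Tran et al. [17] therefore use the group $G=\Delta\rtimes\mathcal P$, where $\Delta$ flips hidden neurons and $\mathcal P$ permutes them. Their invariant layer is
$$\operatorname{MLP}\circ I_{\mathcal P}\circ I_\Delta ,$$
where $I_\Delta$ is $\Delta$-invariant and $\mathcal P$-equivariant, and $I_{\mathcal P}$ is $\mathcal P$-invariant.

Later layers cannot recover anything that $I_\Delta$ discards. In [17], $I_\Delta$ applies an even function to each entry. It therefore cannot distinguish the hidden weight matrices $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, although they have different ranks.

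Separating the orbits of $\Delta$ is easy, since magnitudes and products of weights around cycles suffice. Separating them stably is harder. Invariant polynomials contract distances near zero, and fixing the signs along a spanning tree is discontinuous where a tree weight vanishes. The standard measure of stability is *distortion*, the ratio of the upper and lower Lipschitz constants on the orbit space.

**Contribution.** We bound the least possible distortion of $I_\Delta$ from both sides. There are three parts.

1. For every weight space with fewer than $n$ hidden neurons, we prove that a $\Delta$-invariant, $\mathcal P$-equivariant layer of distortion $\exp(O(\sqrt{\log n\log\log n}))$ exists (Theorem 4.2). The bound holds on the whole weight space. It is independent of the kernel sizes and of the input and output dimensions.

2. We prove the underlying statement for arbitrary weighted graphs. Cycle packings that certify frustration can be selected with subpolynomial congestion and a subpolynomial Lipschitz constant (Theorem 4.1).

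3. Using the Fourier method of Khot and Naor [10], we show that two consecutive hidden layers of width $k$ force distortion $\sqrt{(\log k)/6}$ (Theorem 5.2). The same method shows that no estimate depending only on the order of the group can go below order $\sqrt n$. The upper bound thus needs the graph structure of weight space.

**Organization.** Section 2 reviews related work. Section 3 describes weight spaces as weighted graphs. Section 4 constructs the layer, Section 5 gives the lower bounds, and Section 6 discusses limitations. The proofs are in the Appendix. Logarithms are natural unless a base is shown.

## 2 Related Work

**Equivariant Neural Functional Networks.** Permutation-equivariant NFNs were introduced in [15, 20], and their expressive power is studied in [6]. Sign and scaling symmetries were incorporated in [9, 17, 18]. To our knowledge, none of these works bounds the distortion of a sign-invariant layer.

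**Bilipschitz Invariants.** For a finite orthogonal group $\Gamma$, max filtering gives distortion $O(|\Gamma|^{5/2}\log^{1/2}(e|\Gamma|))$ [13]. The map $x\mapsto x\otimes x/\|x\|$ is optimal for one global sign [4]. Blum-Smith et al. [3, Section 2.2] obtain $\sqrt{|\Gamma|}$ for groups of order $2^a3^b$, which gives $2^{n/2}$ in our setting. That cycle signs determine a signed graph up to sign flips is classical [19]. Loop products were recently used to remove a sign gauge in [21].

**Routing and Markov Chain Methods.** Our proof borrows several ideas.

- The passage from low stretch to low congestion by minimax is due to Räcke [16]. We use the random partition of [5], and balance the number of rounds as in [1].
- Separating the edges that change during a time window from those that do not is a device from offline dynamic algorithms [8].
- Reversible Markov chains appear as the duals of Lipschitz problems in Ball's work [2].
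- Our two Markov chain estimates are versions of the forward–backward martingale inequality [12, 14] and the Donsker–Varadhan bound [7].

Lipschitz graph algorithms, measured in $\ell_1$ and earth mover's distance, are studied in [11]. A Hilbert space embedding requires control in Hellinger distance instead.

## 3 Weight Spaces and Sign-Flipping Group Actions

### 3.1 Weight Spaces as Weighted Graphs

We use the weight spaces of [17]. A point $U\in\mathcal U$ consists of weights $W^{(i)}_{jk}\in\mathbb R^{w_i}$ and biases $b^{(i)}_j\in\mathbb R^{b_i}$, where $1\le i\le L$, $j\le n_i$ and $k\le n_{i-1}$. We give $\mathcal U$ its Euclidean norm. The neurons or channels in layers $1,\dots,L-1$ are called *hidden neurons*.

An element of $\Delta$ assigns a sign to every hidden neuron. It multiplies each parameter by the signs of the hidden neurons to which that parameter is attached. The group $\mathcal P$ permutes the neurons within each hidden layer and normalizes $\Delta$.

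**Definition 3.1.** For a finite group $\Gamma$ acting orthogonally, let $d_\Gamma(U,U')=\min_{g\in\Gamma}\|U-gU'\|$. A $\Gamma$-invariant map $I$ into a Hilbert space has *distortion at most $K$* if, after rescaling $I$,
$$d_\Gamma(U,U')\le\|I(U)-I(U')\|\le K\,d_\Gamma(U,U')\qquad\text{for all }U,U'.$$

Fix an integer $n\ge3$ larger than the number of hidden neurons. Let $V$ be an $n$-element set consisting of the hidden neurons, one root, and dummy vertices if needed. Let $E$ be the set of unordered pairs of distinct vertices.

For hidden neurons $u,v$ in consecutive layers, let $U_{uv}$ be the weight joining them. For the root $o$, let $U_{ov}$ collect the bias of $v$ and all weights joining $v$ to input or output neurons. All other $U_e$ are zero. Then
$$U=\big(b^{(L)},(U_e)_{e\in E}\big),$$
and a sign vector $s\in\{\pm1\}^V$ acts by $U_{uv}\mapsto s_us_vU_{uv}$. Since $s$ and $-s$ act identically, allowing the root to flip does not change the orbits.

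We call $c_e(U)=\|U_e\|^2$ the *capacity* of $e$. We write $\widehat U_e=U_e/\|U_e\|$, with $\widehat U_e=0$ if $U_e=0$.

### 3.2 Packings and Frustration

**Definition 3.2.** A *route* is a nonzero vector $\gamma\in\mathbb Z_{\ge0}^E$, viewed as a multiset of edges. Its length is $|\gamma|=\sum_e\gamma_e$. It is a *loop* if all its vertex degrees are even. It is a *link with ends $uv$* if $u$ and $v$ are exactly its vertices of odd degree.

A *packing* $\mu$ is a finitely supported nonnegative function on routes. We put
$$|\mu|=\sum_\gamma\mu_\gamma,\qquad \operatorname{load}_e(\mu)=\sum_\gamma\gamma_e\mu_\gamma,\qquad H(\mu,\mu')^2=\sum_\gamma\Big(\sqrt{\mu_\gamma}-\sqrt{\mu'_\gamma}\Big)^2 .$$

A capacity vector is a packing of single edges. The squared Hellinger distance $H^2$ is jointly convex and homogeneous of degree one. Hence it is subadditive, and it does not increase under push-forward.

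For $\beta\in[-1,1]^E$ write $\beta^\gamma=\prod_e\beta_e^{\gamma_e}$. The *value* of a loop packing $\mu$ and the *frustration* of a link packing $\lambda$ are
$$\operatorname{val}(\mu,\beta)=\sum_\gamma\mu_\gamma(1-\beta^\gamma),\qquad \operatorname{fr}(\lambda,\beta)=\min_{s\in\{\pm1\}^V}\sum_\gamma\lambda_\gamma(1-s_us_v\beta^\gamma),$$
where $uv$ denotes the ends of $\gamma$. By multilinearity, the minimum may equally be taken over $[-1,1]^V$. In particular, $\operatorname{fr}(\lambda,\beta)\le|\lambda|$.

We will use the inequality
$$1-\prod_ia_i\le\sum_i(1-a_i)\qquad(a_i\in[-1,1]),\tag{1}$$
which follows by induction from $(1-a)(1-b)\ge0$.

A loop packing $\mu$ defines the $\Delta$-invariant feature vector
$$\mathcal T(\mu,U)=\Big(\sqrt{\mu_\gamma}\,\bigotimes_{e}\widehat U_e^{\otimes\gamma_e}\Big)_\gamma .$$

**Proposition 3.3.** Let $U=(U_e)$ and $U'=(U'_e)$ be families of Euclidean vectors. Let $\mu,\mu'$ be loop packings with $\operatorname{load}(\mu)\le\kappa c(U)$ and $\operatorname{load}(\mu')\le\kappa c(U')$. Put $\beta_e=\langle\widehat U_e,\widehat U'_e\rangle$.

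(i) We have $\|\mathcal T(\mu,U)-\mathcal T(\mu',U')\|^2\le H(\mu,\mu')^2+\kappa\|U-U'\|^2$.

(ii) If $c(U)=c(U')=c$, then $d_\Delta(U,U')^2=2\operatorname{fr}(c,\beta)$ and $\|\mathcal T(\mu,U)-\mathcal T(\mu,U')\|^2=2\operatorname{val}(\mu,\beta)$.

The proof is in Appendix B.1.

## 4 Sign-Flipping Invariant Layers

### 4.1 Lipschitz Loop Packings

By Proposition 3.3, we need a packing that has small load, varies slowly with the capacities, and has value at least the frustration.

**Theorem 4.1.** There is a universal constant $C$ with the following property. Let $n\ge3$ and $K=\exp(C\sqrt{\log n\log\log n})$. There is a map $c\mapsto\mu(c)$ from $\mathbb R_{\ge0}^E$ to packings on a fixed finite set of loops such that, for all $c,c'$ and all $\beta\in[-1,1]^E$:

(i) $\operatorname{load}(\mu(c))\le Kc$;

(ii) $H(\mu(c),\mu(c'))^2\le K\,H(c,c')^2$;

(iii) $\operatorname{val}(\mu(c),\beta)\ge\operatorname{fr}(c,\beta)$.

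The proof occupies Appendix A, and we outline it here. By minimax, it suffices to satisfy (ii) on average along an arbitrary reversible Markov chain of capacity vectors. We observe the chain for a time during which only a $1/q$ fraction of the capacity changes substantially, and cluster the graph using the other edges. This produces loops, together with a remainder of links whose mass is smaller by a factor $q/\operatorname{polylog}n$.

The clustering may depend on the trajectory in an arbitrary way. Even so, conditioning on the state at a random time gives a slowly varying packing, at a cost proportional to the length of a description of its routes. The next round needs only the two ends of each link, which take $O(\log n)$ bits. The losses that compound between rounds are therefore polylogarithmic, while the losses polynomial in $q$ do not compound.

### 4.2 Invariant Layers

Let $\mu(\cdot)$ and $K$ be as in Theorem 4.1, and put $a=\sqrt{2K}$.

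**Construct a $\Delta$-invariant map.** Set
$$\Phi_0(U)=\mathcal T\big(\mu(c(U)),U\big),\qquad \Phi(U)=\Big(\sqrt2\,\Phi_0(U),\ \sqrt2\,(a+1)\big(\|U_e\|\big)_{e\in E},\ b^{(L)}\Big).$$

**Make it $\mathcal P$-equivariant.** As in [3, Lemma 4], set
$$I_\Delta(U)=|\mathcal P|^{-1/2}\big(\Phi(\pi U)\big)_{\pi\in\mathcal P}.\tag{2}$$
The target is a finite-dimensional space $\mathbb R^D$ on which $\mathcal P$ permutes coordinates. This gives our main result.

**Theorem 4.2.** There is a universal constant $C'$ with the following property. Let $n\ge3$, and let $\mathcal U$ have fewer than $n$ hidden neurons. The layer (2) is $\Delta$-invariant and $\mathcal P$-equivariant, and for all $U,U'\in\mathcal U$,
$$d_\Delta(U,U')\le\|I_\Delta(U)-I_\Delta(U')\|\le K_n\,d_\Delta(U,U'),\qquad K_n=e^{C'\sqrt{\log n\log\log n}} .$$

The first two parts of the next corollary reduce monomial symmetry to permutation symmetry at a cost of $K_n$. The third lowers the dimension, but gives up equivariance and allows an additive error.

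**Corollary 4.3.** In the setting of Theorem 4.2:

(i) $d_G(U,U')\le d_{\mathcal P}(I_\Delta(U),I_\Delta(U'))\le K_n\,d_G(U,U')$.

(ii) Every $G$-invariant $1$-Lipschitz function $F:\mathcal U\to\mathbb R$ equals $I_{\mathcal P}\circ I_\Delta$ for some $\mathcal P$-invariant $1$-Lipschitz function $I_{\mathcal P}:\mathbb R^D\to\mathbb R$.

(iii) For $0<\varepsilon<1$ there is a $\Delta$-invariant $2K_n$-Lipschitz map $\Psi$ with $O(\dim\mathcal U\cdot\log(2K_n/\varepsilon))$ coordinates such that $\|\Psi(U)-\Psi(U')\|\ge d_\Delta(U,U')-\varepsilon$ on the unit ball.

The proofs are in Appendices B.2 and B.3.

## 5 Lower Bounds for Invariant Layers

The next proposition is the argument of [10, Section 3.1], written for the Euclidean metric.

**Proposition 5.1.** Let $\Gamma\le\{\pm1\}^m$ act coordinatewise on $\mathbb R^m$, with $|\Gamma|\le2^{m/6}$. Suppose that every nonconstant $\Gamma$-invariant multilinear monomial has degree at least $g$. Then every $\Gamma$-invariant map into a Hilbert space has distortion at least $\sqrt{g/2}$.

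We apply it to weight matrices supported on a graph of large girth.

**Theorem 5.2.** Suppose that two consecutive hidden layers have width at least $k$. Then every $\Delta$-invariant map from $\mathcal U$ into a Hilbert space has distortion at least $\sqrt{(\log k)/6}$.

This holds for every architecture and every output dimension. Sign groups that do not come from graphs can behave much worse.

**Proposition 5.3** (after [10]). For every $n$ there is a group $\Gamma\le\{\pm1\}^{6n}$ of order at most $2^n$ for which every invariant map from $\mathbb R^{6n}$ into a Hilbert space has distortion at least $\sqrt n/5$.

The proofs are in Appendix B.4.

## 6 Conclusion

The sign-removing step of a Monomial-NFN can be made faithful up to a subpolynomial factor while remaining permutation equivariant. It cannot be made faithful up to a universal constant. For a fixed number, at least two, of hidden layers of width $k$, the optimal distortion lies between $\Omega(\sqrt{\log k})$ and $\exp(O(\sqrt{\log k\log\log k}))$.

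The results have three limitations. The bounds do not match, and we do not know whether polylogarithmic distortion is possible. The proof gives neither an efficient algorithm nor a polynomial bound on $D$. Finally, we remove only sign flips: the distortion of the subsequent permutation pooling, the scalings of ReLU networks, and the bias shifts of sine networks are not treated.

# Appendix

## A Construction of Lipschitz Loop Packings

This appendix proves Theorem 4.1. We may assume that $n$ exceeds any fixed constant. Indeed, we can add vertices with zero capacities, and (i) prevents the packing from using their edges.

We use the minimax theorem in the following form. Let finitely many continuous convex functions be given on a compact convex set. If each convex combination of them with positive coefficients takes a value at most $t$, then they are all at most $t$ at a common point.

### A.1 Two Estimates for Reversible Markov Chains

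Let $\Omega$ be a finite set, $\nu$ a strictly positive probability on $\Omega$, and $\omega(x,y)=\omega(y,x)\ge0$. Define
$$\mathcal Lf(x)=\frac1{\nu(x)}\sum_y\omega(x,y)\big(f(y)-f(x)\big),\qquad \mathcal E(f,h)=-\sum_x\nu(x)f(x)\,\mathcal Lh(x).$$
Then $\mathcal E(f):=\mathcal E(f,f)=\frac12\sum_{x,y}\omega(x,y)(f(x)-f(y))^2$. For a packing-valued function $\mu$ on $\Omega$, put
$$\mathcal D(\mu)=\sum_\gamma\mathcal E\big(\sqrt{\mu_\gamma}\big)=\frac12\sum_{x,y}\omega(x,y)\,H(\mu(x),\mu(y))^2 .$$
This quantity is subadditive in $\mu$.

Let $(X_t)_{0\le t\le T}$ be the stationary continuous-time chain with generator $\mathcal L$. Its time reversal has the same law. Let $\theta$ be uniform on $[0,T]$ and independent of all other randomness. For $f:\Omega\to\mathbb R$, put $\operatorname{osc}f=\max_tf(X_t)-\min_tf(X_t)$.

**Lemma A.1.** $\mathbb E(\operatorname{osc}f)^2\le32\,T\,\mathcal E(f)$.

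*Proof.* The martingale $M_t=f(X_t)-f(X_0)-\int_0^t\mathcal Lf(X_r)\,dr$ satisfies $\mathbb EM_T^2=2T\mathcal E(f)$. Let $M'$ be the corresponding martingale for the reversed trajectory. If $t<t'$ are not jump times, then
$$2\big(f(X_{t'})-f(X_t)\big)=(M_{t'}-M_t)-(M'_{T-t}-M'_{T-t'}).$$
Hence $\operatorname{osc}f\le\sup|M|+\sup|M'|$ almost surely. By Doob's inequality, each supremum has second moment at most $8T\mathcal E(f)$. ∎

**Lemma A.2.** Let $Z\ge0$ be a bounded function of the trajectory and of auxiliary randomness. Put $g(x)=\mathbb E[Z\mid X_\theta=x]$. For every $r>0$,
$$T\,\mathcal E(\sqrt g)\le\mathbb E\big[Z\log(Z/r)\big]+r .$$

*Proof.* For $\varepsilon>0$, let $u=\sqrt{g+\varepsilon}$, $\varphi=-\mathcal Lu/u$, and $Y=\int_0^T\varphi(X_t)\,dt$. Since $(\mathcal L+\varphi)u=0$, the process $u(X_t)\exp\int_0^t\varphi(X_s)\,ds$ is a martingale. Thus
$$\mathbb E\big[e^Yu(X_T)/u(X_0)\big]=1 .$$
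By time reversal, the same identity holds with the ratio inverted. Averaging the two identities gives $\mathbb Ee^Y\le1$.

The inequality $zy\le z\log(z/r)+re^y$, valid for $z\ge0$, now gives
$$\mathbb E[ZY]\le\mathbb E[Z\log(Z/r)]+r.$$
On the other hand,
$$\mathbb E[ZY]=T\,\mathbb E[Z\varphi(X_\theta)]=T\sum_x\nu(x)g(x)\varphi(x)=T\,\mathcal E(g/u,u).$$
As $\varepsilon\to0$, both $g/u$ and $u$ tend to $\sqrt g$. ∎

### A.2 Clusterings with Small Load

For $w\in\mathbb R_{\ge0}^E$ and $F\subseteq E$, let $w(F)$ be the total weight of $F$. Let $w(F,v)$ be the weight of the edges of $F$ incident to $v$.

Fix $S\subseteq E$. A *clustering* assigns to each vertex $v$ a center $\rho(v)\in V$ and a simple path $P_v$ in $S$ from $v$ to $\rho(v)$. The path is empty if $\rho(v)=v$. The *cut set* of the clustering is
$$Q=(E\setminus S)\cup\{uv:\rho(u)\ne\rho(v)\}.$$

**Lemma A.3.** Let $w\ne0$, let $w_f>0$ for all $f\in S$, and let $B>0$ satisfy $B\ge w(E\setminus S)$. Put $\kappa=8+3\log n$. There is a random clustering such that $\mathbb E\,w(Q)\le\kappa B$ and, for every $f\in S$,
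$$\mathbb E\sum_{v:\,f\in P_v}w(Q,v)\le\kappa w_f,\qquad \mathbb E\sum_{v:\,f\in P_v}w(E,v)\le\kappa\,\frac{w(E)}B\,w_f .$$

*Proof.* We must bound by $\kappa$ the expectations of
$$F_0=\frac{w(Q)}B,\qquad F_f=\frac1{w_f}\sum_{v:\,f\in P_v}w(Q,v),\qquad F'_f=\frac B{w(E)\,w_f}\sum_{v:\,f\in P_v}w(E,v).$$
By minimax, it suffices to treat one convex combination, with coefficients $p_0,p_f,p'_f$. Give each $f\in S$ the length $\ell_f=(p_f+p'_f)/w_f$. Then $\sum_fw_f\ell_f\le1$.

Choose a uniformly random order of $V$ and an independent uniform radius $r\in[0,1/B]$. Let $\rho(v)$ be the first vertex within distance $r$ of $v$ in $(V,S,\ell)$, and let $P_v$ be a shortest path.

Fix $uv\in S$. List the vertices $z_1,z_2,\dots$ of its component in increasing order of their distances $m_j$ to $\{u,v\}$. Let $z_j$ be the first vertex in the random order with $m_j\le r$. If $r\ge m_j+\ell_{uv}$, then $\rho(u)=\rho(v)=z_j$.

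Hence $\rho(u)\ne\rho(v)$ requires some $j$ such that $m_j\le r<m_j+\ell_{uv}$ and $z_j$ precedes $z_1,\dots,z_{j-1}$. This has probability at most $\sum_jB\ell_{uv}/j\le B\ell_{uv}(1+\log n)$. It follows that $\mathbb EF_0\le2+\log n$.

Every $P_v$ has length at most $1/B$. Therefore $\sum_fp_fF_f\le2w(Q)/B=2F_0$ and $\sum_fp'_fF'_f\le2$. The convex combination has expectation at most $3(2+\log n)+2=\kappa$. ∎

### A.3 One Round

For a link packing $\lambda$, let $\bar\lambda_e$ be the total mass of the links with ends $e$. Thus $\bar\lambda$ is a capacity vector. Put $\Lambda=C_0\log^2n$, where $C_0$ is a sufficiently large universal constant.

**Proposition A.4.** Let $c:\Omega\to\mathbb R_{\ge0}^E$, and let $1\le q\le n$, $N\ge1/8$ and $A>0$. Suppose that
$$\max_x|c(x)|\le n^3,\qquad \mathbb E_\nu|c|\le N,\qquad \mathcal D(c)\le A .$$
Then there are loop packings $\mu(x)$ and link packings $\lambda(x)$, on routes of length at most $2n$, such that:

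(a) $\operatorname{fr}(c(x),\beta)\le\operatorname{val}(\mu(x),\beta)+\operatorname{fr}(\lambda(x),\beta)$ for all $x$ and $\beta$;

(b) $\operatorname{load}(\mu(x))\le q\Lambda c(x)$ and $\operatorname{load}(\lambda(x))\le\Lambda c(x)$ for all $x$;

(c) $\mathbb E_\nu|\lambda|\le\Lambda N/q$;

(d) $\mathcal D(\bar\lambda)\le\Lambda A$, $\ \mathcal D(\lambda)\le q\Lambda A$, and $\mathcal D(\mu)\le q^2\Lambda A$.

*Proof.* **Construction.** Run the chain for time $T=N/(qA)$, and define
$$w_e=\max_tc_e(X_t),\qquad S=\Big\{e:0<w_e\le4\min_tc_e(X_t)\Big\},\qquad B=w(E\setminus S)+\frac{w(E)}q .$$
Every edge satisfies $w_e\le2c_e(X_0)+2(\operatorname{osc}\sqrt{c_e})^2$. Every edge outside $S$ satisfies $w_e\le4(\operatorname{osc}\sqrt{c_e})^2$. Lemma A.1 gives $\mathbb E\sum_e(\operatorname{osc}\sqrt{c_e})^2\le32N/q$, so
$$\mathbb E\,w(E)\le66N,\qquad \mathbb EB\le200N/q .\tag{3}$$

Given the trajectory, draw a clustering from Lemma A.3. For $e=uv\notin Q$, the route $\gamma(e)=P_u+e+P_v$ is a loop. Writing $[\gamma]$ for the unit mass at $\gamma$, define
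$$Z^{\rm loop}=\sum_{e\notin Q}w_e[\gamma(e)],\qquad Z^{\rm path}=\sum_{v:\,\rho(v)\ne v}w(Q,v)[P_v],\qquad Z^{\rm cut}=\sum_{e\in Q}w_e[e].$$
If $w=0$, take $\rho(v)=v$ for all $v$, so that all three packings vanish.

Let $g^{\rm loop}(x)$, $g^{\rm path}(x)$ and $g^{\rm cut}(x)$ be their conditional expectations given $X_\theta=x$. Set
$$\mu=g^{\rm loop},\qquad \lambda=g^{\rm path}+\min(c,g^{\rm cut}),$$
where the minimum is taken edge by edge. On the event $X_\theta=x$,
$$c_e(x)\le w_e\quad(e\in E),\qquad w_f\le4c_f(x)\quad(f\in S).\tag{4}$$

**Proof of (a).** Fix $x$ and $\beta$, and let $s\in\{\pm1\}^V$ attain $\operatorname{fr}(\lambda(x),\beta)$. For a realization with $X_\theta=x$, put $y_v=s_{\rho(v)}\beta^{P_v}\in[-1,1]$.

If $e=uv\notin Q$, then $y_uy_v\beta_e=\beta^{\gamma(e)}$. If $e=uv\in Q$, then (1) gives
$$1-y_uy_v\beta_e\le(1-s_uy_u)+(1-s_vy_v)+(1-s_us_v\beta_e).$$
Use $y$ as a test vector for the frustration of $c(x)$, and apply (4):
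$$\operatorname{fr}(c(x),\beta)\le\operatorname{val}(Z^{\rm loop},\beta)+\sum_vw(Q,v)\big(1-s_vs_{\rho(v)}\beta^{P_v}\big)+\sum_{uv\in Q}c_{uv}(x)(1-s_us_v\beta_{uv}).$$
The terms with $\rho(v)=v$ vanish.

Now take the conditional expectation given $X_\theta=x$. By (4),
$$c_e(x)\Pr(e\in Q\mid X_\theta=x)\le\min\big(c_e(x),g^{\rm cut}_e(x)\big).$$
The last two sums therefore contribute at most the cost of $s$ for $\lambda(x)$, which is $\operatorname{fr}(\lambda(x),\beta)$.

**Proof of (b) and (c).** The packings $Z^{\rm loop}$ and $Z^{\rm path}$ use only edges of $S$. Since $w(E)\le qB$, Lemma A.3 gives, for $f\in S$,
$$\mathbb E\big[\operatorname{load}_f(Z^{\rm loop})\mid(X_t)_t\big]\le(1+\kappa q)w_f,\qquad \mathbb E\big[\operatorname{load}_f(Z^{\rm path})\mid(X_t)_t\big]\le\kappa w_f .\tag{5}$$
Together with (4), this yields $\operatorname{load}(\mu)\le4(1+\kappa q)c$ and $\operatorname{load}(\lambda)\le(4\kappa+1)c$. This proves (b).

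Lemma A.3 and (3) also give
$$\mathbb E|Z^{\rm cut}|\le200\kappa N/q,\qquad \mathbb E|Z^{\rm path}|\le400\kappa N/q,\tag{6}$$
which proves (c).

**Proof of (d).** Let $Z$ be one of $Z^{\rm loop}$, $Z^{\rm path}$, $\overline{Z^{\rm path}}$ and $Z^{\rm cut}$, and let $g$ be its conditional expectation. Every coordinate of $Z$ is at most $2w(E)\le n^5$.

Apply Lemma A.2 to each $Z_\gamma$ with $r_\gamma=(N/q)\,n^{-2|\gamma|}$. There are at most $(n^2/2)^k$ routes of length $k$, so $\sum_\gamma r_\gamma\le N/q$. Since $N/q\ge1/(8n)$, we have $\log(Z_\gamma/r_\gamma)\le10|\gamma|\log n$. Summing over $\gamma$ and dividing by $T$ gives
$$\mathcal D(g)\le\Big(1+\frac{10\,q\log n}N\ \mathbb E\sum_\gamma|\gamma|Z_\gamma\Big)A .$$

By (3), (5) and (6), the expectation on the right is at most:

- $66(1+\kappa q)N$ for $Z^{\rm loop}$;
- $66\kappa N$ for $Z^{\rm path}$;
- $400\kappa N/q$ for $\overline{Z^{\rm path}}$ and for $Z^{\rm cut}$, whose routes have length one.

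The resulting bounds on $\mathcal D(g)$ are, respectively, $O(q^2\log^2n)A$, $O(q\log^2n)A$ and $O(\log^2n)A$.

Finally, $\mathcal D(\min(c,g^{\rm cut}))\le\mathcal D(c)+\mathcal D(g^{\rm cut})$, because the minimum is a $1$-Lipschitz function on $\mathbb R^2$. Subadditivity of $\mathcal D$ gives (d). ∎

### A.4 Composing the Rounds

Let $\lambda$ be a link packing, and let $M$ be a loop packing with $\operatorname{load}(M)\le t\bar\lambda$. We define a packing $M\circ\lambda$ by substitution.

In each loop of $M$, replace every occurrence of an edge $e$ independently by a link with ends $e$, choosing $\gamma$ with probability $\lambda_\gamma/\bar\lambda_e$. Then add the chosen links. Degree parities are preserved, so the result is a loop. Let $M\circ\lambda$ be the resulting distribution of mass.

Put $\bar\beta_e=\sum_{\gamma\text{ with ends }e}\lambda_\gamma\beta^\gamma/\bar\lambda_e$, with $\bar\beta_e=0$ if $\bar\lambda_e=0$. Directly from the definitions,
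$$\operatorname{fr}(\lambda,\beta)=\operatorname{fr}(\bar\lambda,\bar\beta),\qquad \operatorname{val}(M\circ\lambda,\beta)=\operatorname{val}(M,\bar\beta),\qquad \operatorname{load}(M\circ\lambda)\le t\operatorname{load}(\lambda).\tag{7}$$

If also $\operatorname{load}(M')\le t\bar\lambda'$, then
$$H(M\circ\lambda,M'\circ\lambda')^2\le H(M,M')^2+t\,H(\lambda,\lambda')^2 .\tag{8}$$
To see this, let $U_e=(\sqrt{\lambda_\gamma})_{\gamma\text{ with ends }e}$, and define $U'$ from $\lambda'$ in the same way. The squared coordinates of $\mathcal T(M,U)$ are the joint masses of a loop and its replacements, and $M\circ\lambda$ is their push-forward. Thus (8) follows from Proposition 3.3(i).

Now set
$$h=\sqrt{\log n\log\log n},\qquad q=\Lambda e^h,\qquad J=\big\lceil\log(8n^2)/h\big\rceil,\qquad K_0=3Jq^2\Lambda^J .$$
Then $K_0=e^{O(h)}$. For large $n$, both $q$ and $\Lambda^J$ are at most $n$.

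**Proposition A.5.** Let $c:\Omega\to[0,1]^E$ satisfy $\mathcal D(c)\le1$. There are loop packings $M(x)$, on loops of length at most $(2n)^J$, and numbers $r(x)\in[0,n^3]$ such that
$$\operatorname{load}(M(x))\le K_0c(x),\qquad \operatorname{fr}(c(x),\beta)\le\operatorname{val}(M(x),\beta)+r(x)\tag{9}$$
for all $x$ and $\beta$. Moreover, $\mathcal D(M)\le K_0$ and $\mathbb E_\nu r\le1/8$.

*Proof.* Put $c^0=c$. For $j=0,\dots,J-1$, apply Proposition A.4 to $c^j$ with $N=n^2e^{-jh}$ and $A=\Lambda^j$. Call the outputs $\mu^j$ and $\lambda^j$, and put $c^{j+1}=\overline{\lambda^j}$.

Parts (b), (c) and (d) give, by induction,
$$|c^j(x)|\le\Lambda^jn^2\le n^3,\qquad \mathbb E_\nu|c^j|\le n^2e^{-jh},\qquad \mathcal D(c^j)\le\Lambda^j .$$
Also $n^2e^{-jh}\ge1/8$ for $j<J$, so each application is valid. Put $r(x)=|c^J(x)|$. Then $\mathbb E_\nu r\le1/8$.

Define $M^J=0$ and $M^j=\mu^j+M^{j+1}\circ\lambda^j$. By (b) and (7), backward induction gives $\operatorname{load}(M^j)\le t_jc^j$, where
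$$t_j=q(\Lambda+\dots+\Lambda^{J-j})\le2q\Lambda^{J-j}.$$
In particular, each substitution is well defined.

We have $\operatorname{fr}(c^J,\beta)\le r$ for every $\beta$. By (a) and (7), backward induction then gives $\operatorname{fr}(c^j,\beta)\le\operatorname{val}(M^j,\beta)+r$ for every $j$ and $\beta$.

Finally, (d) and (8) give
$$\mathcal D(M^j)\le\mathcal D(M^{j+1})+q^2\Lambda^{j+1}+t_{j+1}\,q\Lambda^{j+1}\le\mathcal D(M^{j+1})+3q^2\Lambda^J .$$
Take $M=M^0$. ∎

### A.5 Removing the Markov Chain

**Proposition A.6.** There is a map $\mu_0$ from $[0,1]^E$ to packings on loops of length at most $(2n)^J$ such that, for all $x,y$ and $\beta$,
$$\operatorname{load}(\mu_0(x))\le K_0x,\qquad H(\mu_0(x),\mu_0(y))^2\le2K_0H(x,y)^2,\qquad \operatorname{fr}(x,\beta)\le\operatorname{val}(\mu_0(x),\beta)+\tfrac14 .$$

*Proof.* First let $\Omega\subset[0,1]^E$ be finite, and take $c(x)=x$. Consider all families $(M(x),r(x))_{x\in\Omega}$ that satisfy (9), the length bound, and $0\le r(x)\le n^3$. They form a compact convex set. On this set consider the continuous convex functions
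$$F_{\{x,y\}}=\frac{H(M(x),M(y))^2}{K_0H(x,y)^2}\quad(x\ne y),\qquad F_x=8r(x).$$

Given positive coefficients $p_{\{x,y\}},p_x$ with sum one, define a reversible chain by
$$\omega(x,y)=\frac{p_{\{x,y\}}}{H(x,y)^2}\quad(x\ne y),\qquad \nu(x)=\frac{p_x}{\sum_zp_z}\ge p_x .$$
Then $\mathcal D(c)=\sum p_{\{x,y\}}\le1$. At the family supplied by Proposition A.5, the convex combination is at most $\mathcal D(M)/K_0+8\,\mathbb E_\nu r\le2$. By minimax, some family makes all the functions at most $2$. This proves the claim on $\Omega$.

For each $x\in[0,1]^E$, the packings obeying the load and length bounds form a compact set. The remaining requirements are closed conditions on the product of these sets, and any finitely many of them can be satisfied. Tychonoff's theorem completes the proof. ∎

### A.6 Proof of Theorem 4.1

Let $\delta=1/(4n^2)$ and $m=1+\log_2(1/\delta)$. For $k\in\mathbb Z$ and $t\ge0$, put
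$$\phi_k(t)=\big(\min(t,2^k)-\delta2^k\big)_+ .$$
This function has slope one on $(\delta2^k,2^k)$ and slope zero elsewhere. Each $t$ lies in at most $m$ of these intervals. Hence
$$\sum_k\big(\phi_k(t)-\phi_k(t')\big)^2\le|t-t'|\sum_k|\phi_k(t)-\phi_k(t')|\le m\,(t-t')^2 .\tag{10}$$

Define $c^{[k]}_e=\phi_k(\sqrt{c_e})^2\le4^k$, and set
$$\mu_*(c)=\sum_{k\in\mathbb Z}4^k\mu_0\big(4^{-k}c^{[k]}\big),\qquad \mu(c)=16\,\mu_*(c)+\sum_ec_e[2e].$$
Taking $t'=0$ in (10) shows that the series converges and that $\operatorname{load}(\mu_*(c))\le mK_0c$. Subadditivity and (10) give $H(\mu_*(c),\mu_*(c'))^2\le2mK_0H(c,c')^2$. Thus (i) and (ii) hold with constant $32mK_0+2=e^{O(h)}$.

For (iii), first let $\sigma\in\{\pm1\}^E$ satisfy $\operatorname{fr}(c,\sigma)>0$. Choose $\tau=4^k$ with $2\tau\le\operatorname{fr}(c,\sigma)<8\tau$. For each $s\in\{\pm1\}^V$, the edges with $s_us_v\sigma_{uv}=-1$ have total capacity at least $\tau$. This remains true after replacing $c_e$ by $\min(c_e,\tau)$. Since $c^{[k]}_e\ge\min(c_e,\tau)-2\delta\tau$,
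$$\operatorname{fr}(c^{[k]},\sigma)\ge2\tau-4\delta\tau|E|\ge\tfrac32\tau .$$
By Proposition A.6, the $k$-th term of $\mu_*(c)$ has value at least $\frac32\tau-\frac14\tau\ge\tau$. Therefore
$$\operatorname{fr}(c,\sigma)\le8\operatorname{val}(\mu_*(c),\sigma).$$
This inequality also holds when the frustration is zero.

For general $\beta$, choose $\sigma\in\{\pm1\}^E$ with $\beta_e=\sigma_e|\beta_e|$. For $\epsilon=\pm1$ and every route $\gamma$,
$$1-\epsilon\beta_e\le(1-\beta_e^2)+(1-\epsilon\sigma_e),\qquad 1-\sigma^\gamma\le2(1-\beta^\gamma).$$
Consequently,
$$\operatorname{fr}(c,\beta)\le\sum_ec_e(1-\beta_e^2)+16\operatorname{val}(\mu_*(c),\beta)=\operatorname{val}(\mu(c),\beta).\qquad∎$$

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 3.3

By the load assumptions, every tensor with a nonzero coefficient is a unit vector. Hence
$$\|\mathcal T(\mu,U)-\mathcal T(\mu',U')\|^2=H(\mu,\mu')^2+2\sum_\gamma\sqrt{\mu_\gamma\mu'_\gamma}\,(1-\beta^\gamma).\tag{11}$$
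By (1) and Cauchy–Schwarz, the last term is at most
$$2\sum_e(1-\beta_e)\sqrt{\operatorname{load}_e(\mu)\operatorname{load}_e(\mu')}\le2\kappa\sum_e\|U_e\|\|U'_e\|(1-\beta_e)\le\kappa\|U-U'\|^2 .$$
This proves (i). For (ii), use (11) with $\mu'=\mu$, together with $\|U_{uv}-s_us_vU'_{uv}\|^2=2c_{uv}(1-s_us_v\beta_{uv})$. ∎

### B.2 Proof of Theorem 4.2

The coordinate $b^{(L)}$ is fixed by $\Delta$ and copied by $\Phi$, so we omit it.

Put $\eta=H(c(U),c(U'))$. Then $\eta\le\|U-U'\|$. Proposition 3.3(i) and Theorem 4.1(i)–(ii) show that $\Phi_0$ is $a$-Lipschitz. Thus $\Phi$ is $2(a+1)$-Lipschitz. Since $\Phi$ is invariant, the same bound holds with respect to $d_\Delta$.

For the lower bound, set $U''_e=\|U_e\|\widehat U'_e$ if $U'_e\ne0$, and $U''_e=U_e$ otherwise. Then $c(U'')=c(U)$ and $\|U''-U'\|=\eta$. Proposition 3.3(ii) and Theorem 4.1(iii) give $d_\Delta(U,U'')\le\|\Phi_0(U)-\Phi_0(U'')\|$. Therefore
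$$d_\Delta(U,U')\le\|\Phi_0(U)-\Phi_0(U')\|+(a+1)\eta\le\|\Phi(U)-\Phi(U')\| .$$

The group $\mathcal P$ acts orthogonally and normalizes $\Delta$. Hence each map $U\mapsto\Phi(\pi U)$ is $\Delta$-invariant and satisfies the same two bounds. The same is then true of $I_\Delta$. Replacing $U$ by $\pi'U$ permutes the blocks in (2), which proves equivariance. Finally, $2(a+1)\le K_n$ for a suitable $C'$. ∎

### B.3 Proof of Corollary 4.3

(i) Apply Theorem 4.2 to $U$ and $\pi U'$, and minimize over $\pi\in\mathcal P$.

(ii) We have $|F(U)-F(U')|\le d_\Delta(U,U')\le\|I_\Delta(U)-I_\Delta(U')\|$. Hence
$$I_{\mathcal P}(z)=\inf_U\big(F(U)+\|z-I_\Delta(U)\|\big)$$
is finite and $1$-Lipschitz, and $I_{\mathcal P}\circ I_\Delta=F$. It is $\mathcal P$-invariant because $F$ is invariant and $I_\Delta$ is equivariant.

(iii) Put $\eta=\varepsilon/(6K_n)$. Let $\mathcal N$ be the $\Delta$-orbit of an $\eta$-net of the unit ball with at most $(3/\eta)^{\dim\mathcal U}$ points. Since $\Delta$ acts by changing the signs of coordinates, $|\mathcal N|\le(6/\eta)^{\dim\mathcal U}$.

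The Johnson–Lindenstrauss lemma gives a linear map $R$ with $O(\log|\mathcal N|)$ coordinates that multiplies each distance in $I_\Delta(\mathcal N)$ by a factor in $[1,2]$. By Kirszbraun's theorem, the restriction of $R\circ I_\Delta$ to $\mathcal N$ has a $2K_n$-Lipschitz extension to $\mathcal U$.

Let $\Psi$ be the average of this extension over $\Delta$. It still agrees with $R\circ I_\Delta$ on $\mathcal N$. Approximating $U$ and $U'$ by net points loses at most $(4K_n+2)\eta\le\varepsilon$. ∎

### B.4 Proofs of the Lower Bounds

*Proof of Proposition 5.1.* Let $I$ satisfy the inequalities of Definition 3.1. Let $\sigma,\sigma'$ be independent and uniform in $\{\pm1\}^m$. The standard bound for a maximum of Rademacher sums gives
$$\mathbb E\,d_\Gamma(\sigma,\sigma')^2=2m-2\,\mathbb E\max_{s\in\Gamma}\langle\sigma,s\sigma'\rangle\ge2m-2\sqrt{2m\log|\Gamma|}\ge m .$$

By invariance, the Walsh coefficient $\widehat I(A)$ vanishes whenever $0<|A|<g$. Write $\sigma^i$ for $\sigma$ with its $i$-th sign changed. Parseval's identity gives
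$$m\le\mathbb E\|I(\sigma)-I(\sigma')\|^2\le\frac2g\sum_A|A|\,\|\widehat I(A)\|^2=\frac1{2g}\sum_{i=1}^m\mathbb E\|I(\sigma)-I(\sigma^i)\|^2\le\frac{2K^2m}g .$$
Thus $K^2\ge g/2$. ∎

*Proof of Theorem 5.2.* Distortion is at least one, so we may assume $k\ge e^6$.

Keep each edge of the complete bipartite graph on $k+k$ vertices independently with probability $13/k$. The expected number of edges is $13k$. The expected number of cycles of length at most $(\log k)/3$ is at most $2\cdot13^{(\log k)/3}\le k$. Deleting one edge from each such cycle, we obtain for some outcome a graph with $m\ge12k$ edges and girth greater than $(\log k)/3$.

Place this graph between the two hidden layers. Restrict to the subspace of $\mathcal U$ in which only the first coordinate of each of these $m$ weights may be nonzero. On this copy of $\mathbb R^m$, the group $\Delta$ acts through a sign group of order at most $2^{2k}\le2^{m/6}$.

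A nonconstant invariant multilinear monomial corresponds to a nonempty subgraph with all degrees even. Such a subgraph contains a cycle. Proposition 5.1 therefore applies with $g=(\log k)/3$. ∎

*Proof of Proposition 5.3.* Put $m=6n$, and generate $\Gamma$ by $n$ independent uniform sign vectors. A fixed nonconstant multilinear monomial is invariant with probability $2^{-n}=2^{-m/6}$.

By the binary entropy bound, there are at most $2^{0.15m}$ multilinear monomials of degree at most $m/50$. Hence, for some choice of $\Gamma$, no nonconstant one is invariant. Proposition 5.1 gives distortion at least $\sqrt{m/100}\ge\sqrt n/5$. ∎
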